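\documentclass[pre, amsmath, amssymb]{revtex4}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sleep homeostasis as a substitute for foresight when days are independent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}

This paper determines how much extra storage makes up for ignorance of the future. We start from Tannenbaum's picture of sleep as the emptying of a tank that fills during waking, and give the tank a finite capacity and a random environment. The days are independent and identically distributed with a known law, and the options for each day are known at dawn. The daily change in the tank is bounded, and overflow and underflow have a bounded cost per unit. No smoothness, convexity or nondegeneracy is assumed. We construct a homeostat, which sleeps more readily the fuller its tank is. With capacity $(C+6)(2\ln\ln(1/\eps)+4)$, its long-run output per day comes within $\eps$ of the best clairvoyant schedule for capacity $C$. No causal rule can lower the coefficient $2$ uniformly over environments, and rules without feedback can require capacity of order $1/\eps$. For $d$ tanks that interact arbitrarily, we construct a causal rule with additional memory that achieves the same guarantee with storage $O(d^3[C\ln\ln(d/\eps)+\ln(d/\eps)])$, where $C$ is now the diameter of the clairvoyant's storage region.

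\end{abstract}

\maketitle

\section{Introduction}

Sleep is regulated. An animal that has been kept awake subsequently sleeps more, and the two-process model describes this by a homeostatic variable that acts together with a daily signal \cite{BORBELY}. Such models specify how the regulation operates. They do not say what it is worth to the organism.

Tannenbaum proposed that questions of this kind be treated as optimization problems \cite{SLEEP}. In his model, waking fills a tank with material from the environment, and sleep empties the tank by processing the material. For an unlimited tank and a given on-off resource, he proved that it is optimal, apart from a final emptying phase, to fill when the resource is present and to empty when it is absent. His stated aim was to explain the need for the pathways that control sleep, and he listed finite capacity, switching times and interacting tanks as the next steps. Later optimization models treat the separation of tasks in time \cite{TEMPORAL} and regulation in a known periodic environment \cite{GAVISH}.

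Once the tank is finite and the days vary, the best schedule depends on days that have not yet occurred. An organism would like to have an empty tank just before a run of rich days, but it cannot know when such a run will come. It can know how full its tank is. We ask how far this knowledge can replace foresight.

In this paper, we give a sharp answer for independent, identically distributed days. A homeostat whose tank is larger by a factor of about $2\ln\ln(1/\eps)$ comes within $\eps$ of the clairvoyant optimum, whatever the (known) law of the days. In the worst case this factor is also necessary, so that no constant factor suffices. For a fixed network of interacting tanks the worst-case factor has the same order, once the capacity exceeds $\ln^2(1/\eps)$ and as long as it stays below $\eps^{-1/3}$. The upper bounds hold for every capacity.

Comparison with a clairvoyant that has less storage goes back to Sleator and Tarjan \cite{SLEATOR}. The loss caused by a finite buffer has been studied for particular classes of costs \cite{BERRY}, and recent work compares causal and clairvoyant trading with a store of given size \cite{AGGARWAL, STARS}. The closest results concern Brownian input to a single store. Lifshits and Setterqvist found the best causal rule for a quadratic cost \cite{LS}, and Lifshits and Podchishchailov solved the clairvoyant problem for general convex costs \cite{LP}. For a quadratic cost, these results show that a constant factor in capacity suffices. We are not aware of an earlier sharp bound that holds for all laws and costs.

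We borrow several ideas. The treatment of a clairvoyant schedule one price at a time is close to the truncated variation method of Ref.~\cite{LP}. Doubly exponential bounds are familiar from the power of two choices \cite{AZAR}. For networks, we use a standard potential function argument, with a new potential, and a variant of the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}.

\section{Fill-Empty Profiles and Daily Menus}

We first describe the concrete model that motivates our definitions. Time is measured in days. On day $n$, the availability of resource is a function $\delta_n(t)\in[0,1]$, and these functions are independent and identically distributed. The tank fills at rate $r_f\delta_n(t)$ during waking and empties at rate $r_e$ during sleep, in units for which $0<r_f,r_e\le 1/2$. A change of task takes a time $\tau\ge0$, and if $\tau>0$ we require each day to begin and end in sleep. The capacity is $C$. A full tank spills what it is offered, and an empty tank processes nothing. The output is the amount processed.

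A fill-empty profile for one day has a nominal intake $i$ and a nominal output $o$, computed as if the tank were never full or empty. Put $\xi=i-o$ and $r=i+o$. Over any period, the true intake and the true output differ by at most $C$. Hence twice the output equals, to within $C$,
\begin{equation}\label{twice}
\sum_n r_n-(\mbox{amount spilled})-(\mbox{nominal output lost while empty}).
\end{equation}
Each day therefore offers a menu of pairs $(\xi,r)$, and the tank may in effect be corrected in either direction at unit cost.

Suppose now that a price $p\in[-1,1]$ is charged on net accumulation, so that the organism maximizes $r-p\xi$. When $\tau=0$, the solution is to
\begin{equation}\label{threshold}
\mbox{stay awake when } (1-p)\,r_f\delta_n(t)>(1+p)\,r_e ,\mbox{ and sleep when the reverse holds}.
\end{equation}
Thus $p$ acts as a sleep pressure. Note that this rule needs no advance knowledge of the day's profile.

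\section{A Tank Filling Model with Random Days}

\subsection{Model description}

Consider $d$ tanks, with levels $X_n\in\R^d$ at dawn on day $n$. The levels must lie in a compact set $\Omega$. Day $n$ offers a menu $A_n$, which is a nonempty compact set of \emph{plans} $(\xi,r)\in\R^d\times\R$ with $|\xi|\le1/2$ and $r$ uniformly bounded. The menus are independent and identically distributed, and are otherwise arbitrary. For instance, they may reward tanks for sleeping at the same time.

An \emph{action} consists of a plan and a correction $z\in\R^d$. It changes the levels by $\Delta=\xi+z$, and earns $r-|z|$, where $|\cdot|$ is the Euclidean norm. A \emph{causal} rule knows the law of the menus, sees $A_n$ before acting on day $n$, and may randomize. A \emph{clairvoyant} schedule sees all the menus in advance. Let $J_{\rm caus}(\Omega)$ be the supremum over causal rules of the $\liminf$ of the expected earnings per day. Let $J_{\rm clair}(\Omega)$ be the $\limsup$, as $N\to\infty$, of the expected maximal earnings per day over $N$ days. For $d=1$ we write $J(C)$ when $\Omega$ is an interval of length $C$.

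If $J^{\rm tank}$ denotes the output rate in the model of Section II, then in both the causal and the clairvoyant case,
\begin{equation}\label{sandwich}
J^{\rm tank}(C)\le \tfrac12 J(C)\le J^{\rm tank}(C+1).
\end{equation}
The first inequality follows from (\ref{twice}). For the second, follow the plans of a schedule with dawn levels in $[1/2,C+1/2]$, applying its corrections only to a nominal level. The nominal level stays in $[0,C+1]$. The positive part of (nominal minus true level) grows only through upward corrections, and shrinks by any output lost while empty. So this lost output exceeds the upward corrections by at most $C+1$. The same argument applies to spills.

Our results are as follows.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let $d=1$, $C\ge0$ and $0<\eps\le1/e$. Then
\[
J_{\rm caus}\big((C+6)(2\ln\ln(1/\eps)+4)\big)\ge J_{\rm clair}(C)-\eps .
\]
The bound is attained by a homeostat, that is, by a rule that maximizes $r-p\xi$ each day, at a price $p$ that is a nondecreasing function of the current level.}

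\medskip
\noindent\textbf{Theorem 2.} \emph{Let $\Omega\subset\R^d$ have diameter at most $C$, and let $0<\eps\le1/20$. Then $J_{\rm caus}(\Omega')\ge J_{\rm clair}(\Omega)-\eps$ for a ball $\Omega'$ of radius
\[
c_0\,d^3\,[\,C\ln\ln(d/\eps)+\ln(d/\eps)\,],
\]
where $c_0$ is an absolute constant.}

\medskip
\noindent\textbf{Theorem 3.} \emph{Let $0<\alpha<2$. If $\eps$ is small enough and $\ln^2(1/\eps)\le C\le\eps^{-1/3}$, then there is an environment as in Section II, with $\tau=0$, for which
\[
J_{\rm caus}\big(\alpha\,C\ln\ln(1/\eps)\big)<J_{\rm clair}(C)-\eps .
\]}

By adding tanks whose plans have zero net change, we see from Theorem 3 that the factor $\ln\ln(1/\eps)$ in Theorem 2 is necessary for every $d$. By (\ref{sandwich}), the coefficient $2$ is also sharp for the original tank.

\subsection{Prices and losses}

Define the random convex function $G(p)=\max_{(\xi,r)\in A}(r-p\cdot\xi)$, where $A$ is a typical menu. Its subgradients at $p$ are the convex combinations of the vectors $-\xi$ for the maximizing plans. We use the standard fact that, for a uniformly Lipschitz random convex function, each subgradient of the mean is the mean of a measurable selection of subgradients \cite{RW}.

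Let $p^*$ minimize $\E G$ over $|p|\le1$. By the optimality condition, there is a randomized choice of maximizing plan at $p^*$ whose mean net change $\mu$ is a nonnegative multiple of $p^*$, with $\mu=0$ unless $|p^*|=1$. We call this plan, followed by the correction $-\mu$, the \emph{default action}. Its net change $\zeta$ satisfies $\E\zeta=0$ and $|\zeta|\le1$.

Define the \emph{loss} of an action by
\[
\ell=[\,G(p^*)-r+p^*\cdot\xi\,]+[\,|z|+p^*\cdot z\,].
\]
Both brackets are nonnegative. The second is subadditive in $z$, and is at most $2|z|$. The default action has zero loss. An action earns $G(p^*)-\ell+p^*\cdot\Delta$, and the last term telescopes. So we may work with the long-run losses $L=\E G(p^*)-J$ in place of $J$.

From now on, prices are measured relative to $p^*$. Put
\[
V=\{q:|p^*+q|\le1\},\qquad F(q)=G(p^*+q)-G(p^*),\qquad f=\E F .
\]
The function $F$ is convex and $\frac12$-Lipschitz, with $F(0)=0$. For every action and every $q\in V$,
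\begin{equation}\label{dual}
\ell\ge -F(q)-q\cdot\Delta ,
\end{equation}
with equality for an uncorrected plan that is optimal at price $q$. Applying this to the default action gives $F(q)+q\cdot\zeta\ge0$ on $V$. Hence $0\le f\le1$ on $V$.

\subsection{What a clairvoyant must lose}

Given steps $Z_n\in[-1,1]$, define the clipped walk $W_{n+1}=\min(C,\max(0,W_n+Z_n))$. Its overflow is $O_n=(W_n+Z_n-C)_+$, and its underflow is $U_n=(W_n+Z_n)_-$. Suppose that $Y_n\in[0,C]$ and $c_n\ge(Z_n-Y_{n+1}+Y_n)_+$. Checking the three cases of the clipping shows that $(W_{n+1}-Y_{n+1})_++O_n\le(W_n-Y_n)_++c_n$. Therefore
\begin{equation}\label{compare}
\sum_{n<N}O_n\le C+\sum_{n<N}c_n .
\end{equation}

Now let the $Z_n$ be independent copies of $Z$, with $m=-\E Z$. The clipped walk is a Feller chain on a compact set, so we may take it to be stationary. Then $\E U=\E O+m$, and for $\theta>0$,
\[
(\E e^{\theta Z}-1)\,\E e^{\theta W}=e^{\theta C}\,\E(e^{\theta O}-1)-\E(1-e^{-\theta U}).
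\]
Since $O$ and $U$ lie in $[0,1]$, we obtain the classical bounds
\begin{equation}\label{wald}
\E e^{\theta Z}\ge1\ \Rightarrow\ \E O\ge\frac{m}{e^{\theta(C+2)}-1},
\qquad
\E e^{\theta Z}\le1\ \Rightarrow\ \E O\le\frac{m}{e^{\theta C}-1}.
\end{equation}

Throughout, we put $D=C+6$.

\medskip
\noindent\textbf{Lemma 1.} \emph{Suppose that $-1\le Z\le Z^0\le1$, where $Z^0$ has mean zero and variance $v$. Let $\theta>0$, and suppose that either $\E e^{\theta Z}\ge1$ or $m\le m_\theta\equiv\frac12\theta e^{-2\theta}v$. If $Y_n$ and $c_n$ are as in (\ref{compare}), with arbitrary dependence on the whole sequence of steps, then
\[
\E\sum_{n<N}c_n\ge N\,\frac{v}{2D}\,e^{-\theta(C+4)}-C .
\]}

To prove this, note that $\E e^{\theta Z}\ge\E e^{\theta Z^0}-\theta e^\theta m\ge1+\theta e^\theta(m_\theta-m)$. If $m<m_\theta$, replace $Z$ by a convex combination of $Z$ and $-1$ that has mean $-m_\theta$. This preserves the hypothesis on $c_n$. So we may assume both that $m\ge m_\theta$ and that $\E e^{\theta Z}\ge1$. The lemma now follows from (\ref{compare}), (\ref{wald}) and $e^x-1\le xe^x$.

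\subsection{A homeostat for one tank}

Let $d=1$ and $V=[-q_-,q_+]$, so that $q_-+q_+=2$. For $t\ge0$, let $\xi(t)$ be the smallest net change of a plan that is optimal at price $t$. For $t<0$, take the largest. Then $\xi(t)$ is nonincreasing, and $F'=-\xi$ almost everywhere. Also $\xi(t)$ is right-continuous for $t\ge0$, and $\xi(t)\le\zeta$ for $0<t<q_+$. Let $v=\E\zeta^2$. For $0<t<q_+$, define
\[
\theta(t)=\sup\{\theta\ge0:\E e^{\theta\xi(t)}\le1\}\in[0,\infty].
\]
This is nondecreasing in $t$. It measures how firmly the price $t$ resists a rise in the level.

Our prescription is as follows. Let the level $x$ range over $[-H,H]$, where
\[
H=D\,(2+\ln\ln(1/\eps)),\qquad \Theta(x)=e^{x/D-2}/D .
\]
If $|x|\le D+1$, take the default action. If $x>D+1$, take the plan with net change $\xi(q(x))$, where
\[
q(x)=\sup\{t\in(0,q_+):\theta(t)<\Theta(x+1)\},\qquad \sup\emptyset=0 .
\]
If $x<-D-1$, use the mirror image of this rule. Finally, spill whatever exceeds $H$, and correct upward to $-H$ if necessary. By right-continuity,
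\begin{equation}\label{firm}
\E e^{\Theta(x+1)\xi(q(x))}\le1\quad\mbox{whenever } x>D+1 \mbox{ and } q(x)<q_+ .
\end{equation}

We now prove Theorem 1 by comparing the homeostat with the clairvoyant one price at a time. Maximizing (\ref{dual}) over $q$ shows that every action satisfies
\begin{equation}\label{layers}
\ell\ge\int_0^{q_+}(\xi(t)-\Delta)_+\,dt+\int_{-q_-}^0(\Delta-\xi(t))_+\,dt ,
\end{equation}
since at most one of the two integrals is nonzero. Let $\xi$ be the net change chosen by the homeostat before clipping, and let $s$ be the amount spilled. A spill has loss $q_+s$. So the homeostat's loss is exactly $\int_0^{q_+}c(t)\,dt$, with
\[
c(t)=(\xi(t)-\xi)_++s ,
\]
plus the mirror image of this integral.

Fix $t\in(0,q_+)$. Put $\bar\theta=\max(\theta(t),\Theta(D+2))$, define $a\in[D+1,\infty]$ by $\Theta(a+1)=\bar\theta$, and let $b=\min(a-1,H)\ge D$. Define a convex test function $\varphi$ by
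\[
\varphi'(y)=\begin{cases}
0, & y\le-D,\\
\gamma\,(y+D)/(2D), & -D\le y\le D,\\
\exp\big(-\int_y^b\Theta\big), & D\le y\le b,\\
1, & y\ge b,
\end{cases}
\qquad \gamma=e^{1/e-D\Theta(b)} .
\]
This derivative is continuous, because $D\Theta'=\Theta$ and $D\Theta(D)=1/e$. If $x'$ is the next level, then $s+\varphi(x')=\varphi(x+\xi)$. We bound
\[
\mathcal D(x)=\E[\,c(t)+\varphi(x')-\varphi(x)\,]
\]
in four cases.

First, suppose that $x>a$. Then $q(x)\ge t$, so $\xi\le\xi(t)$. Also $\varphi$ has slope $1$ on $[x-1,x+1]$. Hence $\mathcal D(x)=\E\xi(t)\le0$.

Second, suppose that $D+1<x\le a$. Then $q(x)\le t$, so $\xi\ge\xi(t)$. With $\theta=\Theta(x+1)$, we have $\varphi''\le\theta\varphi'$ on $[x-1,x+1]$. Therefore
\[
\varphi(x+\xi)-\varphi(x)\le\varphi'(x)\,(e^{\theta\xi}-1)/\theta ,
\]
and (\ref{firm}) gives $\mathcal D(x)\le0$.

Third, suppose that $x<-D-1$. Then $\xi\ge\xi(t)$ and $\varphi$ is constant on $[x-1,x+1]$, so $\mathcal D(x)=0$.

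Fourth, suppose that $|x|\le D+1$, so that $\xi=\zeta\ge\xi(t)$. Since $D\ge6$, we have $\Theta\le0.52/D$ and $\varphi'\le1.19\gamma$ on $[D,D+2]$. Thus $\varphi''\le0.62\gamma/D\le e^{-D\Theta(b)}/D$ on $[-D-2,D+2]$. Hence $\mathcal D(x)\le ve^{-D\Theta(b)}/(2D)$.

Summing over days, the long-run mean of $c(t)$ is at most
\begin{equation}\label{level}
\frac{v}{2D}\,e^{-D\Theta(b)} .
\end{equation}
If $b=H$, then $D\Theta(b)=\ln(1/\eps)$, and (\ref{level}) is at most $\eps/2$. Otherwise $\bar\theta$ is finite, $\E e^{\bar\theta\xi(t)}\ge1$, and
\[
D\Theta(b)=D\bar\theta e^{-2/D}\ge(C+4)\bar\theta .
\]
Apply Lemma 1 with $Z=\xi(t)$ and $Z^0=\zeta$, taking for $Y_n$ the levels of any clairvoyant schedule of capacity $C$. It shows that (\ref{level}) is at most the clairvoyant's long-run mean of $(\xi(t)-\Delta)_+$. The error terms over $N$ days are $O(H/N)$, uniformly in $t$. Integrating over $t$, adding the mirror image, and using (\ref{layers}), we find that the homeostat loses at most $L_{\rm clair}(C)+\eps$. This proves Theorem 1.

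\subsection{Networks of tanks}

With several tanks there is no ordering of prices, and some combinations of tanks may be far harder to steer than others. We proceed in three steps. We first extract an inequality from the clairvoyant problem. We then use it to construct a potential that absorbs the fluctuations $\zeta$. Finally, we remove the extra fluctuations that the controller itself creates.

Put
\[
\lambda=L_{\rm clair}(\Omega)+\eps/2,\qquad g=f+\lambda,\qquad
Q(w)=\E(w\cdot\zeta)^2,\qquad \omega(y)=1+\frac{D}{\ln(ey)} .
\]

\subsubsection{An inequality for pairs of prices}

We claim that for all $b,p\in V$ and all $y\ge1$,
\begin{equation}\label{pair}
Q(p-b)\le30\,|p-b|\,\omega(y)\max\big(f(p),\,y\,g(b)\big).
\end{equation}
For $p\ne b$, let $\hat e=(p-b)/|p-b|$, and define
\[
Z^0=\hat e\cdot\zeta,\qquad Z=\min\Big(Z^0,\frac{F(b)-F(p)}{|p-b|}\Big),\qquad
c_n=\frac{\ell_n+F_n(b)+b\cdot\Delta_n}{|p-b|},
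\]
where $\ell_n$ and $\Delta_n$ belong to an optimal clairvoyant schedule. Let $Y_n$ be $\hat e\cdot X_n$, shifted to lie in $[0,C]$. By (\ref{dual}) at $b$ and at $p$, we have $c_n\ge(Z_n-Y_{n+1}+Y_n)_+$. The $\liminf$ of the daily mean of $c_n$ is at most $g(b)/|p-b|$. Since $F(q)+q\cdot\zeta\ge0$ for $q=b$ and $q=p$, we have $Z^0-Z\le(F(p)+p\cdot\zeta)/|p-b|$, and so $m\le f(p)/|p-b|$.

Take $\theta=\min(1,\ln(ey)/(2D))$, and write $w=Q(p-b)/|p-b|=v|p-b|$. If $m>m_\theta$, then $w\le2e^2f(p)/\theta\le30\,\omega(y)f(p)$. If $m\le m_\theta$, then Lemma 1 gives
\[
w\le2D\sqrt{ey}\;g(b)\le4Dy\,g(b)/\ln(ey).
\]
This proves (\ref{pair}).

\subsubsection{The potential}

For a differentiable function $\Psi$, write $B_\Psi(q,p)=\Psi(q)-\Psi(p)-\nabla\Psi(p)\cdot(q-p)$. Define
\[
k=1600d^2,\qquad R=6d/\eps,\qquad M=k\,[\,\ln R+D\ln\ln(eR)+\omega(1)\,].
\]

\medskip
\noindent\textbf{Lemma 2.} \emph{There is a differentiable convex function $\Psi$ on $V$, with $|\nabla\Psi|\le3dM$, such that for every $p\in V$,
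\[
\E\max_{q\in V}\,[\,(q-p)\cdot\zeta-B_\Psi(q,p)\,]\le g(p)/2 .
\]}

The set $P=\{q\in V:f(q)\le\lambda\}$ is a convex body containing $0$. By John's theorem \cite{JOHN}, there are a point $c$ and a centered ellipsoid $\mathcal E$ with $c+\mathcal E\subset P\subset c+d\mathcal E$. We use the axes of $\mathcal E$ as coordinates, with semiaxes $a_1\ge\dots\ge a_d>0$. Write $\bar q=q-c$. Let $\bar q_{\ge i}$ be the projection of $\bar q$ on the axes $i,\dots,d$, and let $\bar q_{<i}=\bar q-\bar q_{\ge i}$. Define $\rho_0=1$ and, for $1\le i\le d$,
\[
\rho_i(q)=\Big(1+\sum_{l=1}^d\frac{\bar q_l^2}{\max(a_l,a_i)^2}\Big)^{1/2},\qquad
\Phi_i=a_i\rho_i,\qquad y_i=\frac{\rho_i}{\rho_{i-1}} .
\]
Each $\Phi_i$ is convex and $1$-Lipschitz. Moreover $y_i\ge1$, $\Phi_{i+1}\le\Phi_i$, and $|\bar q_{\ge i}|\le\Phi_i$.

Let $\|\cdot\|$ be the norm with unit ball $\mathcal E$. If $q\in V\setminus P$, then $f(sq)=\lambda$ for some $s\in(0,1)$. Both $0$ and $sq$ lie in $P$, so $\|sq\|\le2d$. By convexity, $f(q)\ge\lambda/s\ge\lambda\|q\|/(2d)$. Since $\|c\|\le d$, it follows that
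\begin{equation}\label{growth}
\rho_d(q)\le1+\|\bar q\|\le2d\,g(q)/\lambda\le R .
\end{equation}
These inequalities also hold for $q\in P$.

We need two consequences of (\ref{pair}). Applying it to $c$ and the endpoint of the $i$th semiaxis, with $y=1$, gives $a_i\E\zeta_i^2\le60\,\omega(1)\lambda$. By (\ref{growth}),
\begin{equation}\label{lateral}
\Phi_i(p)\,\E\zeta_i^2\le120\,d\,\omega(1)\,g(p).
\end{equation}
Next put $t=\rho_{i-1}(p)$, and apply (\ref{pair}) with $y=y_i(p)$ to the points $b=c+\bar p_{<i}/t\in P$ and $c+\bar p/t\in V$. By convexity and (\ref{growth}),
\[
f(c+\bar p/t)\le f(p)/t+\lambda\le4d\,g(p)/t,\qquad y_i\,g(b)\le2\lambda\rho_i/t\le4d\,g(p)/t .
\]
Therefore
\begin{equation}\label{radial}
Q(\bar p_{\ge i})\le120\,d\,\Phi_i(p)\,\omega(y_i)\,g(p).
\end{equation}

Define $\psi$ on $[1,\infty)$ by $\psi(1)=0$ and $\psi'(y)=k[\ln y+D\ln\ln(ey)]$. Thus $\psi''(y)=k\omega(y)/y$, and $M=\psi'(R)+k\omega(1)$. The potential is
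\begin{equation}\label{potential}
\Psi=\sum_{i=1}^d a_i\,[\,\rho_{i-1}\psi(y_i)+\rho_i\ln\rho_i+M\rho_i\,].
\end{equation}
Regarded as a function of $\rho_1,\dots,\rho_d$, it has partial derivatives
\[
a_i[\psi'(y_i)+\ln\rho_i+1+M]-a_{i+1}[y_{i+1}\psi'(y_{i+1})-\psi(y_{i+1})],
\]
where the last term is absent for $i=d$. Since $a_{i+1}y_{i+1}\le a_i$, these lie between $a_ik\omega(1)$ and $3a_iM$. In particular $|\nabla\Psi|\le3dM$.

Fix $p,q\in V$. Unprimed quantities are evaluated at $p$, and primed ones at $q$. Put $\beta_i=\rho_i'/\rho_i$. We can write $\rho_i(q)=|T_iq|$ with $T_i$ affine, and so
\[
B_{\rho_i}(q,p)=\frac{|T_iq-\beta_iT_ip|^2}{2\rho_i'}\ge\frac{(\bar q_i-\beta_i\bar p_i)^2}{2a_i\beta_i\Phi_i}.
\]
Using the chain rule and $\beta\ln\beta-\beta+1\ge(\beta-2)_+$, we obtain
\begin{equation}\label{bregman}
B_\Psi(q,p)\ge\sum_i\Big[\frac{k\omega(1)(\bar q_i-\beta_i\bar p_i)^2}{2\beta_i\Phi_i}
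+a_i\rho_{i-1}'B_\psi(y_i',y_i)+\Phi_i(\beta_i-2)_+\Big].
\end{equation}
This is nonnegative, so $\Psi$ is convex.

Since $\beta_0=1$, we have the exact decomposition
\[
(q-p)\cdot\zeta=\sum_i(\bar q_i-\beta_i\bar p_i)\zeta_i+\sum_i(\beta_i-\beta_{i-1})\,\bar p_{\ge i}\cdot\zeta .
\]
The $i$th term of the first sum exceeds the first term in (\ref{bregman}) by at most $\beta_i\Phi_i\zeta_i^2/(2k\omega(1))$.

The $i$th term of the second sum equals $a_i\rho_{i-1}'(y_i'-y_i)z_i$, where $z_i=\bar p_{\ge i}\cdot\zeta/\Phi_i\in[-1,1]$. Because $\psi''(y)\ge1/y$, the function $y'\mapsto(y'-y_i)z_i-B_\psi(y',y_i)$ is nonincreasing for $y'\ge ey_i$. On $[1,ey_i]$ we have $\psi''\ge k\omega(y_i)/(2ey_i)$. Hence this function is at most $ey_iz_i^2/(k\omega(y_i))$. So the $i$th term of the second sum exceeds the second term in (\ref{bregman}) by at most $e\beta_{i-1}\Phi_iz_i^2/(k\omega(y_i))$.

In both remainders, use $\beta\le2+(\beta-2)_+$. The total coefficient of $(\beta_i-2)_+$ is at most $\Phi_i/(2k)+e\Phi_{i+1}/k\le\Phi_i$, which the third term in (\ref{bregman}) absorbs. We are left with
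\[
(q-p)\cdot\zeta-B_\Psi(q,p)\le\sum_i\Big[\frac{\Phi_i\zeta_i^2}{k\omega(1)}
+\frac{2e\,(\bar p_{\ge i}\cdot\zeta)^2}{k\,\Phi_i\,\omega(y_i)}\Big].
\]
The right side does not depend on $q$. By (\ref{lateral}) and (\ref{radial}), its mean is at most $120(1+2e)d^2g(p)/k\le g(p)/2$. This proves Lemma 2.

\subsubsection{The rule}

We use two controllers, one acting on even days and the other on odd days. Each keeps a main account $x\in\R^d$ and an auxiliary account $w\in\R^d$, both initially zero. Let $\kappa=32\ln(48d/\eps)$.

On a day when it acts, a controller finds a price $p$ that maximizes $q\cdot x-\Psi(q)-f(q)/2$ over $q\in V$. The optimality condition is
\[
x=\nabla\Psi(p)+m/2+\nu ,
\]
where $m$ is now a subgradient of $f$ at $p$, and $\nu$ is an outward normal to $V$ at $p$. The controller draws from the day's menu a plan $\xi$ that is optimal at price $p$, randomized so that $\E\xi=-m$. Put $u=\zeta-\xi$, so that $\E u=m$ and $|u|\le2$. Put also $\pi=1/2+u\cdot w/\kappa$.

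If $\pi\in[0,1]$, let $\chi=1$ with probability $\pi$, and $\chi=0$ otherwise. The controller uses the plan $\xi$ if $\chi=1$, and the default action if $\chi=0$. If $\pi\notin[0,1]$, it sets $\chi=\pi$, and uses the default action with an \emph{exceptional} correction $-\chi u$. In either case it adds the correction $-\nu$.

The net change is $\zeta-\chi u-\nu$, and it is entered in the accounts as follows. The acting controller updates
\[
x\to\nabla\Psi(p),\qquad w\to w+m/2-\chi u ,
\]
and $\zeta$ is added to the main account of the \emph{other} controller. A last exceptional correction keeps the true level equal to the sum of the four accounts, with each coordinate of the auxiliary accounts clipped to $[-\kappa/2,\kappa/2]$. The true level therefore stays within $6dM+2+\sqrt d\,\kappa$ of the origin. This radius has the form stated in Theorem 2.

We first bound the loss apart from the exceptional corrections. By (\ref{dual}), the plan $\xi$ has mean loss $p\cdot m-f(p)$. The correction $-\nu$ has loss $p\cdot\nu\ge0$, because $\nu=|\nu|(p^*+p)$. Define $h(x)=\max_{q\in V}[q\cdot x-\Psi(q)]$, and let $\hat x=\nabla\Psi(p)$. Then
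\[
h(x)\ge h(\hat x)+p\cdot m/2+p\cdot\nu .
\]
When this controller next acts, its main account is $\hat x+\zeta'$, where $\zeta'$ comes from the intervening day. By Lemma 2,
\[
\E h(\hat x+\zeta')=h(\hat x)+\E\max_{q\in V}[(q-p)\cdot\zeta'-B_\Psi(q,p)]\le h(\hat x)+g(p)/2 .
\]
So the day's mean loss, plus the mean increase in $2h$ over two days, is at most $g(p)-f(p)=\lambda$. The accounts $x$ are bounded, and one controller acts each day. Hence the long-run loss from this source is at most $\lambda$ per day.

It remains to treat the exceptional corrections, and here the use of two controllers is essential. The prices of a controller depend only on the days on which it does \emph{not} act. Condition on all of those days. Then its successive vectors $u$ are independent, with deterministic means $m$, and each $u$ is independent of the current $w$. We claim that at all times
\begin{equation}\label{mgf}
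\E e^{\theta\cdot w}\le e^{\kappa|\theta|^2/2}\qquad\mbox{for }|\theta|\le1/2 .
\end{equation}
This holds initially. The updated account is
\[
w'=(I-uu^{T}/\kappa)\,w+(m-u)/2-(\chi-\pi)u .
\]
Put $s=-\theta\cdot u/2\in[-1/2,1/2]$. Given $u$ and $w$, Hoeffding's lemma bounds the exponential moment of the last term by $e^{s^2/2}$. Since $|u|^2\le\kappa$, we have $|(I-uu^T/\kappa)\theta|^2\le|\theta|^2-4s^2/\kappa$. Applying (\ref{mgf}) to this shorter vector gives
\[
\E e^{\theta\cdot w'}\le e^{\kappa|\theta|^2/2}\,e^{-\E s}\,\E e^{s-3s^2/2}.
\]
Now $e^{s-s^2}\le1+s$ for $s\ge-1/2$, and $1+\E s\le e^{\E s}$. This completes the induction.

If $\pi\notin[0,1]$, then $|u\cdot w|>\kappa/2$, and $|\chi u|\le4|u\cdot w|/\kappa\le2e^{(|u\cdot w|-\kappa/2)/8}$. By (\ref{mgf}) with $\theta=\pm u/8$, the first exceptional correction has mean size at most $4e^{-\kappa/32}$. Similarly, $\E(|w_i|-\kappa/2)_+\le4e^{-\kappa/8}$ for each coordinate, so the clipping correction has mean size at most $8de^{-\kappa/8}$. Together these lose at most $24de^{-\kappa/32}=\eps/2$ per day. The total is $\lambda+\eps/2=L_{\rm clair}(\Omega)+\eps$, and Theorem 2 is proved.

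\subsection{Examples, and the sharpness of the bound}

We return to one tank with $\tau=0$. The menus are then convex, by Lyapunov's convexity theorem, and the clairvoyant problem can be solved exactly.

Let $\mathcal L_n(x)$ be the least loss over $n$ days of a schedule that starts at $0$ and ends at $x\in[0,C]$. For $q\in V$, put $\Gamma_n(q)=\max_x[-\mathcal L_n(x)-qx]$. For a convex menu, the least loss at a given $\Delta$ is the maximum over $q\in V$ of the right side of (\ref{dual}). So the minimax theorem gives
\[
\Gamma_{n+1}(t)=\min_{q\in V}\,[\,\Gamma_n(q)+F_n(q)+C(q-t)_+\,].
\]
This operation clips the slope of $\Gamma_n+F_n$ to $[-C,0]$. Hence $-\Gamma_n'(t)$ is the clipped walk with steps $\xi_n(t)$, for almost every $t$. Evaluating at $t=0$, the least loss over $N$ days is
\begin{equation}\label{exact}
-\Gamma_N(0)=\sum_{n<N}\Big[\int_0^{q_+}O_n(t)\,dt+\int_{-q_-}^0U_n(t)\,dt\Big].
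\end{equation}
Note that $O_n(t)$ is nonincreasing in $t$, and that $U_n(t)$ is nondecreasing. By (\ref{compare}), the stationary bounds (\ref{wald}) apply to their long-run means.

In both of our examples, $r_f=1/2$ and $r_e=1/4$. The first quarter of the day is bright ($\delta=1$) or dark ($\delta=0$) according to a fair coin. This makes the net change fluctuate by $\pm\sigma$, where $\sigma=3/32$. The rest of the day is deterministic. It consists of a twilight, a bright period and a dark period, with the last two adjusted so that the mean net change at price $0$ vanishes. Thus $p^*=0$ and $\zeta=\pm\sigma$.

By (\ref{threshold}), bright and dark times are spent awake and asleep, respectively, at all prices $|q|<1/3$. A time element $dt$ with $\delta=(1+q)/(2(1-q))$ changes from waking to sleep at price $q$. This lowers the net change by $dt/(2(1-q))$.

\subsubsection{Feedback is needed}

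Let the twilight have length $1/8$ and $\delta=1/2$, and let the default action sleep through half of it. The bright period then has length $1/6$, and
\[
F(q)=-q\zeta+|q|/32\qquad\mbox{for }|q|\le1/3 .
\]
From (\ref{exact}) and (\ref{wald}) with $\theta=7$, we get $L_{\rm clair}(C)\le1/(e^{7C}-1)$. By Theorem 1, a homeostat loses at most $\eps$ with capacity $O(\ln(1/\eps)\ln\ln(1/\eps))$.

Now consider a rule without feedback, by which we mean that the plan is a fixed, possibly randomized, function of the day's menu. Let $Z$ be its net change, and let $C'$ be the capacity. By (\ref{dual}) with $q=\pm1/3$, its plans lose at least $(1/16-\E|Z|)/3$ per day. By (\ref{compare}) and its mirror image, its corrections lose at least $\E O+\E U$. Stationarity of $(W-C'/2)^2$ gives
\[
\E Z^2-C'|\E Z|\le(C'+1)(\E O+\E U),
\]
and $|\E Z|\le\E O+\E U$. Considering separately the cases $\E|Z|\le1/32$ and $\E|Z|>1/32$, we find a loss of at least $1/(1024(2C'+1))$. Such a rule therefore needs capacity of order $1/\eps$ in order to lose at most $\eps$.

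\subsubsection{The coefficient 2 is optimal}

We now prove Theorem 3. Choose $\eta\in(0,1)$ with $\alpha(1+\eta)<2(1-\eta)$. Put $C_1=(1-\eta)C$ and $q_0=\sqrt\eps/3$, and define
\[
u(q)=\frac{\sigma^2}{2C_1}\,{\rm sgn}(q)\ln(1+|q|/q_0).
\]
For each $|q|<1/3$, let the twilight spend a time $2(1-q)u'(q)\,dq$ at the availability that switches at price $q$. Its total length $4u(1/3)$ tends to zero with $\eps$, because $C\ge\ln^2(1/\eps)$. So the day can be balanced, with a bright period of length close to $5/24$. For $|q|<1/3$, we then have
\[
\xi(q)=\zeta-u(q),\qquad F(q)+q\zeta=f(q)=\int_0^qu .
\]

Consider first the clairvoyant. For $0<q<1/3$, we have $\E e^{\theta\xi(q)}\le1$ at $\theta=2u(q)/\sigma^2$. By monotonicity, each integral in (\ref{exact}) is at most three times its part over $|t|<1/3$. Substituting $y=\ln(1+q/q_0)$ in (\ref{wald}) gives
\begin{equation}\label{clairup}
L_{\rm clair}(C)\le\frac{3\sigma^2q_0}{C_1}\,I,\qquad
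I=\int_0^\infty\frac{y\,e^y\,dy}{e^{y/(1-\eta)}-1}<\infty .
\end{equation}

Consider next any causal rule with levels in $[-H,H]$, where now $2H=\alpha C\ln\ln(1/\eps)$. Put $\Lambda=6I+3$, and define a convex function $h$ on $[-H-\sigma,H+\sigma]$ by
\[
h'(x)={\rm sgn}(x)\,q_0\,(e^{y(x)}-1),\qquad y(x)=\Lambda\,(e^{(1+\eta)|x|/C_1}-1).
\]
By the choice of $\eta$, we have $y=o(\ln(1/\eps))$ uniformly on this interval. So for small $\eps$ we have $|h'|<1/3$, and $y$ varies by at most $\ln(1+\eta)$ over any interval of length $2\sigma$.

Let $x$ be the level at dawn. Apply (\ref{dual}) with $q=h'(x+\zeta)$, together with the tangent inequality for $h$ at $x+\zeta$. Whatever action is taken,
\[
\ell+h(x+\Delta)\ge h(x+\zeta)-f(h'(x+\zeta)).
\]
Let $y_+$ be the maximum of $y$ on $[x-\sigma,x+\sigma]$. On this interval,
\[
h''=\frac{q_0}{C_1}(1+\eta)(y+\Lambda)e^y\ge\frac{q_0}{C_1}(y_++\Lambda-1)e^{y_+},
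\qquad
f(h')\le\frac{\sigma^2q_0}{2C_1}\,y_+e^{y_+}.
\]
The level $x$ is independent of $\zeta=\pm\sigma$, and so
\[
\E[\,\ell+h(x+\Delta)-h(x)\,]\ge\frac{\sigma^2q_0}{2C_1}(\Lambda-1)=\frac{\sigma^2q_0}{C_1}(3I+1).
\]
Summing over days and comparing with (\ref{clairup}), we obtain
\[
L_{\rm caus}(2H)-L_{\rm clair}(C)\ge\sigma^2q_0/C_1\ge\sigma^2\eps^{5/6}/3 .
\]
This exceeds $\eps$ when $\eps$ is small, which proves Theorem 3.

\section{Conclusions and Future Research}

This paper measured the value of foresight to a sleeper in units of storage. For one tank and independent, identically distributed days, the worst-case price of coming within $\eps$ of a clairvoyant is a factor $(2+o(1))\ln\ln(1/\eps)$ in capacity, for large tanks. It is attained by a rule that reads a single number at dawn. For interacting tanks, we proved an upper bound with the same doubly logarithmic factor, at a polynomial cost in the number of tanks and an additive logarithmic cost in capacity.

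Without switching times, our one-tank rule compares the present availability of resource with a threshold that rises with the accumulated load. This is the general form of the two-process model, and it produces a rebound of sleep after rich days. It also lets the organism lose only slightly more than a clairvoyant in environments where a rule without feedback would need an exponentially larger tank. In this sense the model explains the need for a homeostatic pathway. It does not explain the need for an internal clock, since we assume that each day's options are known at dawn.

Several questions remain. Our proofs use the independence of days throughout, and we do not know the correct factor for correlated environments. We also assumed that the law of the days is known, whereas an organism must learn or inherit it. For networks, we have not determined the correct dependence on $d$, nor whether the additive term $\ln(d/\eps)$ is necessary. Finally, our network rule is centralized. It would be of interest to know when neurons that sense only their neighbors can achieve the same guarantee.

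\end{document}
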